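# The Key Size of Universal Decoders for Optimal Multi-bit Generative Watermarking

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many keys a distortionless multi-bit watermark needs when one decoder must serve every token distribution, while the encoder and the key distribution may adapt. For $N$ tokens, $2\le T\le N$ messages and worst-case false-alarm level $\alpha$, Huang, Tian and Narayanan attained the optimal miss-detection probability with $N!/(N-T)!+1$ keys, and showed that an earlier scheme with $N+1$ keys fails. We determine the minimum number of keys up to a factor polynomial in $T/\alpha$. If $N\le T/\alpha$, then $N+1$ keys suffice. If $N\ge (T/\alpha)^2$, the minimum is $e^T\ln N$ up to that factor, so for fixed $\alpha$ a $b$-bit message needs a key of at least $(\log_2e-o(1))2^b$ bits.

For $N\ge (T/\alpha)^2$ we also study approximate optimality. Up to polynomial factors in $T/\alpha$, an excess error $\epsilon\le 1/e$ requires $e^{TR(\epsilon)}$ keys and is achieved with $e^{TR(\epsilon)}\ln N$ keys. The exponent $R$ is explicit and falls from $R(0)=1$ to $R(1/e)=0$.

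## 1 Introduction

Generative watermarks mark the output of a language model by correlating its sampling with a secret key [5], and they can do so without changing the distribution of the text [6]. A multi-bit watermark also carries one of $T$ messages, such as a user identifier. The decoder usually has neither the model nor the prompt, so its rule must be fixed before the token distribution is known.

He et al. [2] proved a lower bound on the miss-detection probability under a worst-case false-alarm constraint. They proposed to attain it with a Latin-square decoder, which has $N+1$ keys for a vocabulary of size $N$. Huang, Tian and Narayanan [1] showed by an example that this decoder fails. They then attained the bound for every token distribution with one decoder having $N!/(N-T)!+1$ keys, and left open the question of efficient implementations or approximations. In other work, He et al. [3] attain the bound with randomized decoders for a range of $T$. They also give an approximately optimal deterministic decoder that depends on the token distribution.

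We ask how far the key set of [1] can be reduced, and show that the answer depends on the ratio of $N$ to $T/\alpha$. When $N\le T/\alpha$, Latin squares are optimal after all, with a suitable key distribution. For fixed $\alpha$, once this ratio exceeds one by a constant, every optimal decoder needs exponentially many keys in $T$. For $N\ge(T/\alpha)^2$, the minimum key length is
$$T+\ln\ln N+O(\ln (T/\alpha))\quad\text{nats},$$
compared with about $T\ln N$ in [1]. Thus the dependence on the vocabulary almost disappears, but the key stays exponentially longer than the message. In the same regime we find the exponent that trades key length against excess error. This lower bound also covers randomized decoders and variable-length keys.

The expression $T+\ln\ln N$ is familiar from perfect hashing, through the work of Mehlhorn [7] and of Fredman and Komlós [8]. We use their counting arguments, and the interval splitting of Naor, Schulman and Srinivasan [9]. Watermarking adds two requirements: each key must select $T$ of about $T/\alpha$ likely tokens with exactly prescribed frequencies, and the false-alarm bound must hold on the whole vocabulary. We show that, for large vocabularies, these requirements cost only a polynomial factor.

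The reduction to flat sources follows Chor and Goldreich [10] and the $T$-hot representation of [1]. Our exponent $R$ is a large-deviation rate of the classical occupancy problem [11]. The constant $1/e$ appears in zero-bit watermarking in B. Huang et al. [4], as the limiting loss when the key distribution cannot depend on the model. Here the key distribution may depend on it arbitrarily.

Section 2 describes the system, Section 3 states the results, and Section 4 proves the converse. Section 5 reduces decoder design to flat vectors, and Sections 6 and 7 give two constructions. Section 8 discusses Latin squares and limitations, and Section 9 concludes.

**Notation.** Write $[a:b]=\{a,\dots,b\}$ and $\mathcal X=[1:N]$. A $j$-set is a subset of $\mathcal X$ of size $j$. Throughout, $2\le T\le N$ and $0<\alpha<1$. We put
$$n=T/\alpha,\qquad k=\lfloor n\rfloor,\qquad\text{so that}\quad k\ge T,\quad T-\alpha<\alpha k\le T .$$
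All constants in $O(\cdot)$ are absolute.

## 2 System Description

### 2.1 Keys, Encoders and Errors

We use the model of [1], [2]. A deterministic decoder maps a token and a key to $[0:T]$, where $0$ means "no watermark". As in [1], we identify a key with its *pattern* $\zeta\in[0:T]^N$. The *label* $\zeta_x$ is the decoder's output on token $x$. A decoder is then a set $\mathcal Z$ of patterns.

An encoder for a token distribution $P_X$ consists of a key distribution $P_Z$ and joint distributions $P_1,\dots,P_T$ on $\mathcal X\times\mathcal Z$, each with marginals $P_X$ and $P_Z$. Its miss-detection probabilities are $\beta_m=P_m(\zeta_x\ne m)$. The worst null distribution is a point mass, so the false-alarm constraint is
$$P_Z(\zeta_x\neq0)\le\alpha\qquad\text{for all }x\in\mathcal X. \tag{1}$$
By [1, Theorem 1], the minimum of $\max_m\beta_m$ over all decoders and encoders satisfying (1) is
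$$\beta^*[\alpha,P_X]=1-\sum_x\min(1/n,P_X(x)). \tag{2}$$

A *randomized* decoder receives a key $z$ and privately draws a pattern from a distribution depending only on $z$. All probabilities then include this draw. Decoders are deterministic unless we say otherwise.

### 2.2 Universal Decoders

**Definition 1.** An encoder for $P_X$ is *$\epsilon$-optimal* if it satisfies (1) and $\max_m\beta_m\le\beta^*[\alpha,P_X]+\epsilon$. A decoder is *$\epsilon$-universal* if every $P_X$ has an $\epsilon$-optimal encoder for it. Let $K_\epsilon$ be the least number of keys in an $\epsilon$-universal decoder.

The reduced key set of [1] shows that $K_0\le N!/(N-T)!+1$.

**Definition 2.** For $S\subseteq\mathcal X$, let $d(\zeta,S)$ be the number of tokens in $S$ with a nonzero label. Let $u(\zeta,S)$ be the number of distinct nonzero labels on $S$. The pattern $\zeta$ is *perfect* on $S$ if $u(\zeta,S)=d(\zeta,S)=T$.

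## 3 Main Theorems

For $N>n$, let $1/\Lambda$ be the largest fraction of $k$-sets on which a single pattern is perfect. If $\ell_m$ denotes the number of tokens with label $m$, then
$$\frac1\Lambda=\binom Nk^{-1}\max_{\ell_1+\dots+\ell_T\le N}\ \ell_1\cdots\ell_T\binom{N-\sum_m\ell_m}{k-T}.$$

**Theorem 1 (Exact optimality).** If $N\le n$, then $K_0\le N+1$. If $N>n$, then
$$\ln K_0=\ln\Lambda+\ln\ln N+O(\ln n)\qquad\text{and}\qquad K_0\ge\frac{\min(N/k,2)^T}{4k}.$$
In particular,
$$\ln K_0=\ln\ln N+O(\ln n)+\begin{cases}T,& N\ge n^2,\\[2pt] T(L-1)\ln\frac{L}{L-1},& N=Lk\text{ for an integer }L\ge2.\end{cases}$$

For $0\le\epsilon\le1$ and $0<s\le1$, put $q=1-s(1-\epsilon)$. With $0\ln0=0$, define
$$r(s,\epsilon)=\epsilon\ln(s\epsilon)-\frac qs\ln q,\qquad R(\epsilon)=\sup_{0<s\le1}r(s,\epsilon).$$

**Theorem 2 (Key length versus excess error).** If $N\ge n^2$ and $0\le\epsilon\le1/e$, then
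$$TR(\epsilon)-O(\ln n)\ \le\ \ln K_\epsilon\ \le\ TR(\epsilon)+\ln\ln N+O(\ln n).$$

| $\epsilon$ | 0 | 0.01 | 0.1 | 0.2 | 0.3 | $1/e$ |
|---|---|---|---|---|---|---|
| $R(\epsilon)$ | 1 | 0.895 | 0.423 | 0.153 | 0.024 | 0 |

Fix $\alpha$ and let $T\to\infty$ with $N\ge n^2$. Theorem 2 shows that any decoder with $e^{o(T)}$ keys has worst-case excess error at least $1/e-o(1)$. It also shows that $n^{O(1)}\ln N$ keys achieve excess error $1/e$.

Both theorems follow from the nonasymptotic bounds below.

**Theorem 3 (Converse Bound).**

1. If $N>n$, then $K_0\ge\Lambda$.
2. If $N\ge n^2$, then $K_0\ge\dfrac{T^T}{T!}\cdot\dfrac{\ln N}{2T^2\ln(T+1)}$.
3. Let $N\ge n^2$ and $0\le\epsilon\le1/e$. Take an $\epsilon$-universal decoder, possibly randomized, and key lengths $l(z)$ with $\sum_ze^{-l(z)}\le1$. There is a $P_X$, uniform on $k$ tokens, for which every $\epsilon$-optimal encoder has
$$\mathbb E\,l(Z)\ge TR(\epsilon)-\ln(8k)-2\ln(eT).$$

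Let $p_T(\epsilon)$ be the probability that $T$ independent uniform elements of $[1:T]$ take at least $(1-\epsilon)T$ distinct values. Thus $p_T(0)=T!/T^T$.

**Theorem 4 (Achievability).** Let $N>n$ and $0\le\epsilon\le1/e$. Then:

1. $K_\epsilon\le T(k+1)^4\,\lceil(k+1)\log_2N\rceil\,\lceil 2T\ln(k+1)/p_T(\epsilon)\rceil$.
2. $K_0\le5N^6\Lambda$.

The next two lemmas are proved in the appendices.

**Lemma 1.** Let $N>n$.

1. $\min(N/k,2)^T/(4k)\le\Lambda\le(k+1)T^T/T!$.
2. If $N\ge n^2$, then $\Lambda\ge T^T/(2\,T!)$.
3. If $N=Lk$ for an integer $L\ge2$, then $\big|\ln\Lambda-T(L-1)\ln\frac L{L-1}\big|\le\ln(4k)$.

**Lemma 2.**

1. $R$ is convex and nonincreasing, $R(0)=1$, and $R(\epsilon)=0$ exactly when $\epsilon\ge1/e$. For $\epsilon>0$ the supremum is attained. On $(0,1/e]$ the graph of $R$ is given by
$$\epsilon=1-\frac{1-e^{-s}}s,\qquad R=e^{-s}+\epsilon\ln(s\epsilon),\qquad 0<s\le1.$$
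2. If $|\epsilon-\epsilon'|\le1/T$, then $T|R(\epsilon)-R(\epsilon')|\le2\ln(eT)$.
3. If $\epsilon\le1/e$, then $p_T(\epsilon)\ge e^{-TR(\epsilon)}/(30T^4)$.

*Proof of Theorems 1 and 2.* The case $N\le n$ is covered by Proposition 3 in Section 8. For $n<N<n^2$, we have $\Lambda\le K_0\le5N^6\Lambda$, and both $\ln N$ and $\ln\ln N$ are $O(\ln n)$.

For $N\ge n^2$, Theorems 3(2) and 4(1) give $\ln K_0=\ln(T^T/T!)+\ln\ln N+O(\ln n)$. By Lemma 1 and Stirling's formula, both $\ln\Lambda$ and $\ln(T^T/T!)$ equal $T+O(\ln n)$. The remaining claims of Theorem 1 follow from Theorem 3(1) and Lemma 1.

Theorem 2 follows from Theorem 3(3) with $l\equiv\ln|\mathcal Z|$, together with Theorem 4(1) and Lemma 2(3). ∎

## 4 Converse via Flat Sources

We use the following fact several times:
$$\text{a binomial or Poisson variable with integer mean }j\le k\text{ equals }j\text{ with probability at least }\tfrac1{4k}. \tag{3}$$
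This is clear for $j=0$. Otherwise $j$ is a mode, and by Markov's inequality the $2j$ values $0,\dots,2j-1$ carry at least half the mass.

### 4.1 Necessary Conditions

**Proposition 1.** Let $P_X$ be uniform on a $k$-set $S$. For any decoder, possibly randomized, every $\epsilon$-optimal encoder satisfies
$$\mathbb E\,d(\zeta,S)\le\alpha k,\qquad \mathbb E\,u(\zeta,S)\ge\alpha k-\epsilon T. \tag{4}$$
If $\epsilon=0$ and the decoder is deterministic, then for each $x\in S$ some key is perfect on $S$ and has $\zeta_x\ne0$.

*Proof.* Summing (1) over $S$ gives the first inequality. Since $1/k\ge1/n$, equation (2) gives $1-\beta^*=k/n$. Message $m$ can be decoded only if label $m$ appears on $S$, so this label appears with probability at least $k/n-\epsilon$. Summing over $m$ gives the second inequality.

Now let $\epsilon=0$. Since $u\le d$, both inequalities are tight. Hence $u=d$ almost surely, and $P_Z(\zeta_x\ne0)=\alpha$ for every $x\in S$. On the other hand,
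$$P_Z(u<T)\le\mathbb E(T-u)=T-\alpha k<\alpha .$$
So some key has $\zeta_x\ne0$ and $u=d=T$. ∎

### 4.2 Proof of Theorem 3(1) and 3(2)

By Proposition 1, every $k$-set has a perfect key. Each key is perfect on at most a fraction $1/\Lambda$ of the $k$-sets. This proves part 1.

For part 2, recall that $j\le T$ independent samples from any distribution on $[1:T]$ are distinct with probability at most
$$\frac{T!}{(T-j)!\,T^{j}}, \tag{5}$$
by Maclaurin's inequality. This bound is nonincreasing in $j$.

For a $(k-2)$-set $A$, let $\mathcal Z_A$ be the set of keys with $u(\zeta,A)=d(\zeta,A)\ge T-2$. Fix a key and draw $k-2$ tokens independently and uniformly. Given which draws have nonzero labels, those labels are independent and identically distributed. By (5), the probability that there are at least $T-2$ of them, all distinct, is at most $T!/(2T^{T-2})$.

Since $N\ge k^2$, the drawn tokens are distinct with probability at least $1/2$, and in that case they form a uniform $(k-2)$-set. Averaging over this set, we find an $A$ with
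$$|\mathcal Z_A|\le|\mathcal Z|\,T^2\,T!/T^T .$$

Take distinct $x,y\notin A$. Proposition 1 gives a key that is perfect on $A\cup\{x,y\}$ and has $\zeta_x\ne0$. This key lies in $\mathcal Z_A$ and has $\zeta_x\ne\zeta_y$. The vectors $(\zeta_x)_{\zeta\in\mathcal Z_A}$, for $x\notin A$, are therefore distinct. Hence
$$(T+1)^{|\mathcal Z_A|}\ge N-k+2\ge\sqrt N .$$
Combining the last two displays proves part 2. ∎

### 4.3 Proof of Theorem 3(3)

Let $\delta=\epsilon+1/T\in(0,1)$, and choose $s$ attaining $R(\delta)$. Put $q=1-s(1-\delta)$ and $t=q/(s\delta)$, so that $t-1=(1-s)/(s\delta)\ge0$.

Let $Y$ be a Poisson variable with any mean, and let $y=\Pr(Y=0)$. Then
$$\mathbb E\big[t^{\mathbf 1\{Y\ge1\}}s^Y\big]=ty^{1-s}-(t-1)y=\frac{qy^{1-s}-(1-s)y}{s\delta}\le\frac{q^{1/s}}\delta. \tag{6}$$
The last step is the weighted AM–GM inequality $qy^{1-s}\le sq^{1/s}+(1-s)y$.

Fix a pattern and draw a Poisson$(k)$ number of independent uniform tokens. The numbers of draws with labels $1,\dots,T$ are independent Poisson variables, so (6) applies to each of them. By (3) and $N\ge k^2$, the draws consist of exactly $k$ distinct tokens with probability at least $1/(8k)$. For a uniform $k$-set $S$ and every pattern $\zeta$, it follows that
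$$\mathbb E_S\big[t^{u(\zeta,S)}s^{d(\zeta,S)}\big]\le C:=8k\,(q^{1/s}/\delta)^T .$$

Since $\sum_ze^{-l(z)}\le1$, some $k$-set $S$ satisfies
$$\sum_ze^{-l(z)}\,\mathbb E\big[t^{u(\zeta,S)}s^{d(\zeta,S)}\mid Z=z\big]\le C .$$
Here the expectation is over the decoder's private draw, if any. Each term is at most $C$, so Jensen's inequality gives, for every $z$,
$$l(z)\ge\mathbb E[\,u\ln t+d\ln s\mid Z=z\,]-\ln C .$$

Let $P_X$ be uniform on $S$. By (4), any $\epsilon$-optimal encoder has $\mathbb Eu\ge(1-\delta)T$ and $\mathbb Ed\le T$. As $\ln t\ge0\ge\ln s$,
$$\mathbb E\,l(Z)\ge T\Big[(1-\delta)\ln t+\ln s-\frac{\ln q}s+\ln\delta\Big]-\ln(8k)=T\,r(s,\delta)-\ln(8k).$$
Since $r(s,\delta)=R(\delta)$, Lemma 2(2) finishes the proof. ∎

## 5 Decoder Design via Flat Vectors

It suffices to specify the correctly decoded part of an encoder.

**Lemma 3.** Let $C_m\ge0$ be a matrix on $\mathcal X\times\mathcal Z$, supported on $\{\zeta_x=m\}$, with total mass $c$. If its marginals are at most $P_X$ and $P_Z$, then some $P_m$ with marginals $P_X$ and $P_Z$ has $\beta_m\le1-c$.

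*Proof.* The unused parts of the two marginals each have mass $1-c$. If $c<1$, add their product, divided by $1-c$, to $C_m$. ∎

Assume $N>n$ until the end of Section 7, and put $f=n-k\in[0,1)$. Consider the polytope
$$\mathcal A=\Big\{a\in[0,1/n]^N:\ \sum_xa(x)=1\Big\}.$$
A vertex has at most one coordinate strictly between $0$ and $1/n$. So each vertex is described by a $(k+1)$-set $S$ and a token $x_0\in S$: it equals $1/n$ on $S\setminus\{x_0\}$, equals $f/n$ at $x_0$, and vanishes off $S$. We call these vertices *flat vectors*.

**Definition 3.** A key set $\mathcal Z$ *serves* $a\in\mathcal A$ with loss $\epsilon$ if there is a random pair $(W,\zeta)$, consisting of a $T$-set $W$ and a key $\zeta\in\mathcal Z$, such that:

1. $\Pr(x\in W)=Ta(x)$ for all $x$;
2. $\Pr(\zeta_x\ne0)\le\alpha$ for all $x$;
3. $u(\zeta,W)\ge(1-\epsilon)T$ always.

A *shift* of a pattern rotates the labels $1,\dots,T$ cyclically and leaves $0$ fixed.

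**Proposition 2.** If $\mathcal Z$ is closed under shifts and serves every flat vector with loss $\epsilon$, then it is $\epsilon$-universal.

*Proof.* Given $P_X$, put $a=\min(P_X,1/n)$. Since $N>n$, some $\bar a\in\mathcal A$ satisfies $\bar a\ge a$. The conditions of Definition 3 are preserved under mixtures, so a pair $(W,\zeta)$ serves $\bar a$. Apply an independent uniform shift to $\zeta$, and let $P_Z$ be the law of the result. It satisfies (1).

Let $X_m$ be the smallest token of $W$ with label $m$, if there is one. Because the shift is uniform,
$$\Pr(X_m=x)\le\frac{\Pr(x\in W)}T=\bar a(x),\qquad \Pr(X_m\text{ exists})=\frac{\mathbb Eu(\zeta,W)}T\ge1-\epsilon .$$
Define
$$C_m(x,z)=\frac{a(x)}{\bar a(x)}\Pr(X_m=x,\ \zeta=z),$$
with the convention $0/0=0$. Its marginals are at most $a\le P_X$ and $P_Z$. Moreover,
$$\sum_xa(x)-\sum_{x,z}C_m(x,z)=\sum_x\frac{a(x)}{\bar a(x)}\big(\bar a(x)-\Pr(X_m=x)\big)\le1-\Pr(X_m\text{ exists})\le\epsilon .$$
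Lemma 3 and (2) give $\beta_m\le\beta^*[\alpha,P_X]+\epsilon$. ∎

## 6 Construction I: A Hashing Approach

Hashing all $k+1$ tokens of a flat vector bijectively onto $k+1$ values would take at least about $e^{T/\alpha}$ functions. We instead arrange these tokens on a circle and hash only $T$ consecutive ones at a time.

### 6.1 The Key Set

Let $B=(k+1)^2$. We choose two families of maps.

* A family $\mathcal G$ of maps $\mathcal X\to\mathbb Z_B$, such that every $(k+1)$-set is mapped injectively by some member. A uniform random map fails on a given set with probability less than $1/2$. By a union bound, $\lceil(k+1)\log_2N\rceil$ maps suffice.
* A family $\mathcal H$ of maps $\mathbb Z_B\to[1:T]$, such that on every $T$-element subset some member takes at least $(1-\epsilon)T$ values. A uniform random map succeeds on a given subset with probability $p_T(\epsilon)$. By a union bound, $\lceil T\ln B/p_T(\epsilon)\rceil$ maps suffice.

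For $g\in\mathcal G$, $h\in\mathcal H$ and a nonempty cyclic interval $I\subseteq\mathbb Z_B$, define the pattern
$$\zeta_x=\begin{cases}h(g(x)),&g(x)\in I,\\0,&\text{otherwise.}\end{cases}$$
Let $\mathcal Z$ consist of these patterns and their shifts. Then $|\mathcal Z|\le TB^2|\mathcal G||\mathcal H|$, which is at most the bound in Theorem 4(1).

### 6.2 Proof of Theorem 4(1)

Fix a flat vector $a$ described by $(S,x_0)$, and choose $g\in\mathcal G$ injective on $S$. List $S$ as $x_0,\dots,x_k$ in the cyclic order of the images. Partition $\mathbb Z_B$ into arcs $J_0,\dots,J_k$, where $J_i$ starts at $g(x_i)$ and has representative $x_i$. Put
$$\lambda=\frac{f(k+1)}n,\qquad\text{so that}\quad 1-\lambda=\frac{k(1-f)}n .$$

With probability $\lambda$, keep all $k+1$ arcs. Otherwise merge $J_0$ into the preceding arc $J_k$, leaving $k$ arcs with representatives $x_1,\dots,x_k$. In either case, select $T$ consecutive arcs from a uniform starting arc. Let $I$ be their union and $W$ their set of representatives. Choose $h\in\mathcal H$ taking at least $(1-\epsilon)T$ values on $g(W)$, and let $\zeta$ be the pattern of $(g,h,I)$.

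Every point of $\mathbb Z_B$ lies in $I$ with probability
$$\lambda\frac T{k+1}+(1-\lambda)\frac Tk=f\alpha+(1-f)\alpha=\alpha .$$
Thus every token, in $S$ or not, has a nonzero label with probability $\alpha$. The same calculation gives $\Pr(x_i\in W)=\alpha$ for $i\ge1$ and $\Pr(x_0\in W)=f\alpha$. These values equal $Ta(x_i)$. Hence $(W,\zeta)$ serves $a$, and Proposition 2 applies. ∎

### 6.3 Example

Let $T=2$ and $\alpha=0.8$. A flat vector has entries $(0.2,0.4,0.4)$ at $(x_0,x_1,x_2)$, and $\lambda=0.6$. Each of the three pairs of adjacent arcs is selected with probability $0.2$. With the remaining probability $0.4$, the interval is the whole circle and $W=\{x_1,x_2\}$. Every token is labeled with probability $0.8$, while $x_0$ belongs to $W$ with probability $0.4$.

## 7 Construction II: A Sampling Approach

When $N$ is comparable to $n$, the number $\Lambda$ can be much smaller than $e^T$. To reach it, we sample rearrangements of a nearly extremal pattern, using an $\varepsilon$-net argument in the style of [12]. Write $j=k+1\le N$.

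### 7.1 The Base Pattern

**Lemma 4.** There is a pattern with $D$ nonzero entries, where $0\le D-T\le\alpha(N-j)$, that is perfect on at least a fraction $1/(2N\Lambda)$ of the $j$-sets.

*Proof.* Take a pattern attaining $\Lambda$, and set the label of a uniformly random token to zero. Generate a uniform $j$-set by adding a token to a uniform $k$-set. With probability $1/N$, the added token is the erased one. So some pattern is perfect on at least a fraction $1/(N\Lambda)$ of the $j$-sets.

Choose a pattern maximizing this fraction, with class sizes $\ell_m$ and $D=\sum_m\ell_m$. It is perfect on $\binom{N-D}{j-T}\prod_m\ell_m>0$ sets, so $D\ge T$. If $D=T$, we are done.

Otherwise the largest class has size $\ell\ge\max(2,D/T)$. Erasing one of its labels multiplies the count by
$$\frac{\ell-1}\ell\cdot\frac{N-D+1}{N-D+1-(j-T)} .$$
This factor is at least $1/2$. By maximality it is at most $1$, which means $\ell(j-T)\le N-D+1$. Since $\ell\ge D/T$, we obtain $Dj\le T(N+1)$. Therefore
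$$D-T\le\frac Tj(N-j+1)\le\alpha(N-j)+1 .$$
The pattern with this label erased has the required properties. ∎

### 7.2 Proof of Theorem 4(2)

Fix a flat vector $a$ described by $(S,x_0)$. Let
$$\Omega=\{F\subseteq\mathcal X:\ |F|=D,\ |F\cap S|=T\}.$$
A uniform rearrangement of the base pattern is perfect on $S$ with probability at least $1/(2N\Lambda)$. Given this event, its support is uniform on $\Omega$, by symmetry.

Define $c(x)=Ta(x)$ for $x\in S$, and $c(x)=(D-T)/(N-j)$ for $x\notin S$, if such tokens exist. Then $0\le c\le\alpha$, and $c$ sums to $T$ on $S$ and to $D-T$ off $S$. Hence $c$ lies in the convex hull of $\{\mathbf 1_F:F\in\Omega\}$. By Carathéodory's theorem, it is a convex combination of at most $N$ such vectors $\mathbf 1_{F_i}$.

For $y\in\mathbb R^N$, put
$$H_y=\{F\in\Omega:\ \langle y,\mathbf 1_F-c\rangle\le0\}.$$
We claim that $|H_y|\ge|\Omega|/N^2$. Let $\Gamma$ be the group of permutations of $\mathcal X$ that preserve $S$ and fix $x_0$. It fixes $c$, so for every $\sigma\in\Gamma$ some $\sigma F_i$ lies in $H_y$. Consequently, for some $i$, the set $H_y$ contains at least a fraction $1/N$ of the orbit of $F_i$. There are two orbits in $\Omega$, according to whether $x_0\in F$. Their relative sizes are $T/j$ and $(j-T)/j$, both at least $1/N$. This proves the claim.

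Homogeneous halfspaces in $\mathbb R^N$ have VC dimension $N$. By Sauer's lemma [13], there are at most $(2^N+1)^N$ distinct sets $H_y$. There are at most $4^N$ pairs $(S,x_0)$. As $N\ge3$, there are fewer than $e^{2N^2}$ triples $(S,x_0,H_y)$ in total.

For each triple, a random rearrangement is perfect on $S$ and has its support in $H_y$ with probability at least $1/(2N^3\Lambda)$. By a union bound, some list of $\lceil4N^5\Lambda\rceil$ rearrangements contains such a pattern for every triple.

Fix $(S,x_0)$ again, and consider the listed patterns that are perfect on $S$. The vector $c$ lies in the convex hull of the indicators of their supports. Otherwise a separating hyperplane would give an $H_y$ containing none of these supports.

We can thus draw a listed pattern $\zeta$, perfect on $S$, with $\Pr(\zeta_x\ne0)=c(x)$ for all $x$. With $W=\{x\in S:\zeta_x\ne0\}$, the pair $(W,\zeta)$ serves $a$ with loss zero. Adding all shifts and applying Proposition 2 gives
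$$K_0\le T\lceil4N^5\Lambda\rceil\le5N^6\Lambda .\qquad ∎$$

## 8 Discussion of the Constructions

### 8.1 When Latin-Square Decoders Are Optimal

A *Latin-square decoder*, as in [2], has the all-zero key and $N$ further keys. These are the rows of a Latin square on $[1:N]$, with entries above $T$ replaced by zero. The counterexample in [1] has $N=3$ and $n\approx2.02$, and establishes an excess error of at least $0.015$. The next result identifies all parameters at which these decoders fail.

**Proposition 3.** A Latin-square decoder is $0$-universal if and only if $N\le n$. If $N\ge kT^2$, it can be $\epsilon$-universal only for $\epsilon>1-2/T$.

*Proof.* Suppose $N\le n$. Give each nonzero key probability $1/n$, and give the remaining mass to the zero key. Then (1) holds with equality. Put $C_m(x,\zeta)=\min(1/n,P_X(x))$ when $\zeta_x=m$, and zero otherwise. Each token and each nonzero key occurs in exactly one pair with $\zeta_x=m$. Lemma 3 therefore gives an optimal encoder.

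Suppose $N>n$ and the decoder is $0$-universal. Let $A$ be any $k$-set, and let $P_X$ be a flat vector equal to $1/n$ on $A$. Then $\beta^*=0$. For each $x\in A$ and each $m$, the unique key with $\zeta_x=m$ must therefore have probability at least $1/n$. So at most $k$ keys have a nonzero entry on $A$.

These keys have $kT$ nonzero entries on $A$ in total, and each has only $T$ nonzero entries. Hence they all vanish off $A$. But since $2\le T\le k<N$, we can choose $A$ to contain exactly one of two tokens labeled by the same key. This is a contradiction.

Finally, each token shares a key with at most $T^2$ tokens, counting itself. If $N\ge kT^2$, a greedy choice gives a $k$-set on which every key has $u\le1$. Then (4) yields $1\ge\alpha k-\epsilon T>T-1-\epsilon T$. ∎

### 8.2 Comparison with the Reduced Key Set

Every key in either construction of [1] labels at most $T$ tokens. Such a key is perfect on at most $\binom{N-T}{k-T}$ of the $k$-sets. By Proposition 1, for $N>n$ any $0$-universal decoder made of such keys has at least
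$$\binom Nk\Big/\binom{N-T}{k-T}=\binom NT\Big/\binom kT\ge(N/k)^T$$
keys. Pruning those key sets therefore cannot give the savings of Theorem 1. Construction I obtains them by labeling, on average, a fraction $\alpha$ of the entire vocabulary.

The lower bounds come from fixing the decoder in advance. For one known $P_X$ and $N>n$, the decoder can be much smaller. Write $T\bar a$ as a convex combination of at most $N$ indicators of $T$-sets, and label each set bijectively. After adding shifts, the proof of Proposition 2 gives an optimal scheme with at most $NT$ keys.

### 8.3 Sequence-Level Consequences and Limitations

The theorems apply when $\mathcal X$ is a set of whole texts. Take texts of 200 tokens from a vocabulary of size $2^{17}$, so that $N=2^{3400}$, and let $\alpha=0.01$. For an 8-bit message, a key in the reduced key set of [1] takes about 870,400 bits. Theorems 3(1) and 4(1), with Lemma 1(2), place the minimum between 363 and 470 bits. For a 16-bit message, exact optimality requires more than 94,000 bits.

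We have not determined the polynomial factor in $n$, which matters when $T$ is small compared with $\ln(1/\alpha)$. For $\epsilon>0$, our trade-off assumes $N\ge n^2$, and its two bounds differ by $\ln\ln N+O(\ln n)$. They give the same exponent when $\ln\ln N+\ln n=o(T)$. Finally, the constructions control key size only. We make no claim about encoding time or robustness to edits.

## 9 Conclusion

We determined, up to a polynomial factor in $T/\alpha$, the number of keys with which one decoder attains the optimal miss-detection probability for all token distributions. Latin squares suffice exactly when $N\le T/\alpha$. For $N\ge(T/\alpha)^2$, the key length of [1] can be reduced from about $T\ln N$ to $T+\ln\ln N+O(\ln(T/\alpha))$ nats, and no further. In this regime, for fixed $\alpha$, a key of length $o(T)$ forces a worst-case excess error of at least $1/e-o(1)$.

## References

[1] Y.-S. Huang, C. Tian, and K. Narayanan, "Optimal multi-bit generative watermarking schemes under worst-case false-alarm constraints," arXiv:2604.08759, 2026.

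[2] H. He, Y. Liu, Z. Wang, Y. Mao, and Y. Bu, "Distributional information embedding: A framework for multi-bit watermarking," arXiv:2501.16558, 2025.

[3] H. He, Y. Liu, Z. Shen, Z. Wang, Y. Mao, and Y. Bu, "Fundamental trade-offs in multi-bit watermarking of stochastic processes," arXiv:2605.08826, 2026.

[4] B. Huang, H. Zhu, B. Zhu, K. Ramchandran, M. I. Jordan, J. D. Lee, and J. Jiao, "Towards optimal statistical watermarking," arXiv:2312.07930, 2023.

[5] J. Kirchenbauer, J. Geiping, Y. Wen, J. Katz, I. Miers, and T. Goldstein, "A watermark for large language models," in *Proc. ICML*, 2023.

[6] R. Kuditipudi, J. Thickstun, T. Hashimoto, and P. Liang, "Robust distortion-free watermarks for language models," arXiv:2307.15593, 2023.

[7] K. Mehlhorn, "On the program size of perfect and universal hash functions," in *Proc. FOCS*, 1982.

[8] M. L. Fredman and J. Komlós, "On the size of separating systems and families of perfect hash functions," *SIAM J. Algebraic Discrete Methods*, vol. 5, 1984.

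[9] M. Naor, L. J. Schulman, and A. Srinivasan, "Splitters and near-optimal derandomization," in *Proc. FOCS*, 1995.

[10] B. Chor and O. Goldreich, "Unbiased bits from sources of weak randomness and probabilistic communication complexity," *SIAM J. Comput.*, vol. 17, 1988.

[11] A. Kamath, R. Motwani, K. Palem, and P. Spirakis, "Tail bounds for occupancy and the satisfiability threshold conjecture," *Random Structures & Algorithms*, vol. 7, 1995.

[12] D. Haussler and E. Welzl, "ε-nets and simplex range queries," *Discrete Comput. Geom.*, vol. 2, 1987.

[13] N. Sauer, "On the density of families of sets," *J. Combin. Theory Ser. A*, vol. 13, 1972.

[14] S. G. Hoggar, "Chromatic polynomials and logarithmic concavity," *J. Combin. Theory Ser. B*, vol. 16, 1974.

## Appendix A: Proof of Lemma 1

**Part 1.** Label tokens independently, using each nonzero label with probability $1/k$. On a fixed $k$-set, exactly $T$ tokens are labeled with probability at least $1/(k+1)$, since $T$ is a mode of this binomial count. Given this event, their labels are distinct with probability $T!/T^T$. Averaging gives the upper bound on $\Lambda$.

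For the lower bound, let $S'$ contain each token independently with probability $\rho=k/N<1$. A pattern with class sizes $\ell_m$ is perfect on $S'$ with probability
$$\prod_m\ell_m\rho(1-\rho)^{\ell_m-1}\le\mu^T,\qquad\text{where }\mu=\max_{\ell\ge1}\ell\rho(1-\rho)^{\ell-1}.$$
Conditioning on $|S'|=k$ and using (3), we get
$$1/\Lambda\le4k\mu^T. \tag{7}$$

Comparing consecutive terms shows that $\ell=\lfloor1/\rho\rfloor$ attains $\mu$. If $\rho>1/2$, then $\mu=\rho$. If $\rho\le1/2$, then $\mu$ is at most the probability that a Binomial$(\ell,\rho)$ variable is odd, which is at most $1/2$. This gives the lower bound.

**Part 2.** By (5), $k$ independent uniform tokens show each nonzero label exactly once with probability at most $T!/T^T$. They are distinct with probability at least $1/2$. Hence $1/\Lambda\le2\,T!/T^T$.

**Part 3.** Here $\rho=1/L$ and $\mu=(1-1/L)^{L-1}$. Take the pattern in which every nonzero class has size $L$. It leaves $L(k-T)$ tokens unlabeled, so (3) gives
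$$1/\Lambda\ge\Pr(\text{perfect on }S',\ |S'|=k)=\mu^T\Pr\big(\mathrm{Binomial}(L(k-T),1/L)=k-T\big)\ge\frac{\mu^T}{4k}.$$
Together with (7), this proves the claim. ∎

## Appendix B: Proof of Lemma 2

**Part 1.** Direct integration gives
$$r(s,\epsilon)=\ln s+\int_0^{1-\epsilon}\varphi_s(v)\,dv,\qquad \varphi_s(v)=\ln\frac{1-sv}{s(1-v)} . \tag{8}$$
The function $\varphi_s$ is nonnegative and nondecreasing. So each $r(s,\cdot)$ is convex and nonincreasing, and the same holds for $R$.

We have $r(1,\epsilon)=0$ and
$$\frac{\partial r}{\partial s}=\frac{s+\ln(1-s(1-\epsilon))}{s^2}.$$
This derivative is positive exactly when $(1-e^{-s})/s>1-\epsilon$. The left side decreases strictly from $1$ to $1-1/e$ on $(0,1]$. There are three cases:

* If $\epsilon\ge1/e$, the maximum is at $s=1$, and $R(\epsilon)=0$.
* If $0<\epsilon<1/e$, the unique maximizer satisfies $s<1$ and $q=e^{-s}$. This gives $R(\epsilon)>0$ and the stated parametrization.
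* If $\epsilon=0$, the supremum is the limit as $s\to0$, which is $1$.

**Part 2.** Put $\delta=1/T$ and $q=1-\delta(1-\delta)$. Using $-\ln q\ge1-q$, we obtain
$$R(\delta)\ge r(\delta,\delta)\ge2\delta\ln\delta+q(1-\delta)\ge1-2\delta\ln(e/\delta).$$
A convex nonincreasing function drops most on the leftmost interval of a given length. Hence $|R(\epsilon)-R(\epsilon')|\le R(0)-R(\delta)\le2\ln(eT)/T$.

**Part 3.** Let $j=\lceil(1-\epsilon)T\rceil\in[2:T]$, and let $G$ be the number of uniform draws needed to see $j$ labels. Then $p:=p_T(\epsilon)=\Pr(G\le T)$. The variable $G$ is a sum of independent geometric variables with success probabilities $1-i/T$, for $0\le i<j$. By (8) and the monotonicity of $\varphi_s$, every $s\in(0,1]$ satisfies
$$\ln\mathbb E\,s^{G-T}=-T\ln s-\sum_{i<j}\varphi_s(i/T)\ge-TR(1-j/T). \tag{9}$$

Convolution preserves log-concavity [14], so $\pi(i)=\Pr(G=i)$ is log-concave, with support $\{i\ge j\}$. We choose $s$ as follows:

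* If $\pi(T+1)\ge\pi(T)$, take $s=\pi(T)/\pi(T+1)$. Then $\pi(i)s^{i-T}$ is maximized at $i=T$.
* Otherwise take $s=1$. Then $\pi$ is maximized at some $i\le T$.

In both cases, $\pi(i)s^{i-T}\le p$ for all $i$.

Since $\mathbb EG\le T^2$, we have $\Pr(G\le2T^2)\ge1/2$. As $s^{i-T}$ is nonincreasing in $i$,
$$\mathbb E\,s^{G-T}\le2\sum_{i=1}^{2T^2}\pi(i)s^{i-T}\le4T^2p .$$
Combining this with (9) and part 2 gives $p\ge e^{-TR(\epsilon)}/(4e^2T^4)$. Since $4e^2<30$, the proof is complete. ∎
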